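# RUNNING TIME OF SUM-OF-SQUARES REDUCTION: NESTED MATRICES AND A TIE-BREAKING RULE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Sum-of-squares reduction turns an integer table into a presence–absence matrix with the same row and column totals. It is known to stop with probability 1, and we ask how long it takes. For all feasible totals, we show that the expected time from the least favorable start agrees, up to a polynomial factor, with the stability ratio of Jerrum and Sinclair. The worst case for $n\times n$ matrices is $\varphi^{2n}$ up to a polynomial factor, where $\varphi$ is the golden ratio. For totals sufficiently close to those of the triangular nested matrix, the usual random start is also slow: it needs more than $\exp(n^{1/4})$ trials with probability tending to 1. A simple rule for breaking ties makes the expected time polynomial for all feasible totals and all starts.

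## INTRODUCTION

Tests of species co-occurrence and nestedness often compare an observed matrix with random matrices having the same totals. Miklós and Podani (2004) proposed generating these in two stages. The first stage, sum-of-squares reduction, takes a random integer table and changes $2\times2$ submatrices, never increasing the sum of squared entries, until only 0's and 1's remain. The second stage applies trial swaps, which converge to the uniform distribution. The first stage was introduced to save time, and it is available as `quasiswap` in the R package vegan (Oksanen et al.).

The second stage is now well understood. Polynomial mixing of swaps was conjectured by Kannan et al. (1999). It was proved for the so-called P-stable totals by Erdős et al. (2022), and for all totals by Fu et al. (2026).

Much less is known about the first stage. Miklós and Podani proved that it stops with probability 1. Janson (2020) analyzed a related repair process for sparse multigraphs, and Sjöstrand (2019) showed that this repair can be completed for every graphical degree sequence. Sasaki and Hajek (1988) found exponential running times in another local search, simulated annealing for matchings. We know of no published estimate of the time taken by sum-of-squares reduction that covers all totals.

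In this paper we determine that time, from the least favorable start, up to a polynomial factor. It is polynomial exactly when the totals are P-stable. Thus a condition that proved unnecessary for swaps is necessary and sufficient for the procedure meant to accelerate them. The slowest square case is a nested matrix, a pattern of long-standing interest in island biogeography (Patterson and Atmar 1986). Close to this matrix, we show that a random start does not help. Finally, we give a small modification that runs in expected polynomial time for all feasible totals. Proofs are in the Appendices.

## QUASI-SWAPS WITH ARBITRARY TOTALS

Let $m,n\ge2$, and let $N(r,c)$ be the number of binary $m\times n$ matrices with row totals $r$ and column totals $c$. We always assume that the given totals are *feasible*, meaning $N(r,c)\ge1$. A *table* is a nonnegative integer matrix $X=(x_{ij})$ with these totals.

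A *quasi-swap*, or *move*, lowers $x_{ij}$ and $x_{kl}$ by 1 and raises $x_{il}$ and $x_{kj}$ by 1. It is allowed when

$$x_{ij},\,x_{kl}\ge1\qquad\text{and}\qquad x_{ij}+x_{kl}\ge x_{il}+x_{kj}+2 .$$

Equivalently, the entries stay nonnegative and the *level*

$$K(X)=\sum_{i,j}\binom{x_{ij}}2$$

does not increase. The level is half the sum of squares minus a constant, and level 0 consists of the binary matrices. A move that preserves the level is *neutral*. The reverse of a neutral move is also allowed, and ordinary swaps of checkerboard units are neutral.

A *trial* selects one of the $B=\binom m2\binom n2$ submatrices of size $2\times 2$ uniformly and makes the allowed move there, if there is one. Let $T$ be the number of trials needed to reach level 0. Let $T^*$ be the maximum of $\mathrm E\,T$ over starting tables.

For an illustration, take the $n\times n$ *staircase* $S$, which has a 1 in cell $(i,j)$ if $i\le j$ and a 0 otherwise. It is the only binary matrix with its totals. Table 1 shows the case $n=3$.

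TABLE 1. The $3\times3$ staircase and all six tables of level 1 with its totals.

| $S$ | I | II | III | IV | V | VI |
|---|---|---|---|---|---|---|
| 1 1 1 | 0 2 1 | 0 1 2 | 0 1 2 | 1 0 2 | 1 1 1 | 0 1 2 |
| 0 1 1 | 1 0 1 | 1 1 0 | 0 1 1 | 0 1 1 | 0 0 2 | 1 0 1 |
| 0 0 1 | 0 0 1 | 0 0 1 | 1 0 0 | 0 1 0 | 0 1 0 | 0 1 0 |

Tables I–V are one move from $S$, whereas VI is not. For general $n$, only $\binom{n+2}4$ tables of level 1 are one move from $S$, while the whole level is exponentially large. Neutral moves let the process wander among all these tables.

To measure this effect for arbitrary totals, let $e_i$ denote a unit vector and define the *stability ratio*

$$\rho=\max\left\{1,\ \max_{i,j}\frac{N(r-e_i,\,c-e_j)}{N(r,c)}\right\}.$$

A family of totals is *P-stable* if $\rho$ is bounded by a polynomial in $mn$. This is the bipartite form of the definition of Jerrum and Sinclair (1990).

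**Theorem 1.** *For all feasible totals,*

$$\rho-1\ \le\ T^*\ \le\ (mn)^6\rho .$$

*Hence $T^*$ is polynomially bounded on a family of totals if and only if the family is P-stable.*

The upper bound is the harder part (Appendix A). The ratio $\rho$ describes a change of one unit in the totals, yet it controls every level, including those with a positive fraction of entries above 1.

The ratio also has an ecological bound. Suppose that the commonest species is absent from the richest site in a proportion $q>0$ of the binary matrices. Then $\rho\le2/q$ (Appendix A), so a superpolynomial $T^*$ requires this absence to be almost impossible.

The instability of staircase totals, and its exponential rate, are known (Jerrum et al. 1992, Erdős et al. 2021). We show in Appendix B that no totals of the same size are less stable. Write $F_k$ for the Fibonacci numbers, with $F_0=0$ and $F_1=1$.

**Theorem 2.** *All feasible totals satisfy $\rho\le F_{m+n-1}$, with equality for the staircase. Consequently, the maximum of $T^*$ over feasible $n\times n$ totals lies between $F_{2n-1}-1$ and $n^{12}F_{2n-1}$.*

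## NESTED MATRICES

### *Random starts*

In practice the starting table is random. In vegan it is drawn by the method of Patefield (1981), which amounts to matching the row units to the column units uniformly. We call this the *usual random start*.

For an $n\times n$ matrix, place row $i$ at position $2i-1$ and column $j$ at position $2j$. Rows and columns are both called *lines*. *Cut $t$* separates positions $1,\dots,t$ from the others.

Given a binary matrix, let $w_t$ count the cells in which it differs from $S$ and whose two lines lie on opposite sides of cut $t$. This number depends only on the totals:

$$w_t=\sum_{2i-1\le t}(n-i+1-r_i)+\sum_{2j\le t}(c_j-j).$$

Call the totals *$s$-nested* if $w_t\le s$ for all $t$. Changing $S$ in any $s$ cells gives $s$-nested totals. Changing it arbitrarily in the band $|i-j|<h$, for an integer $h$, gives $h^2$-nested totals. Such totals can have many binary matrices. For example, deleting the upper right 1 of $S$ gives 1-nested totals with $F_{2n-1}$ of them.

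**Theorem 3.** *Consider feasible $n\times n$ totals that are $n^{1/10}$-nested. Start from any table of level greater than $n^{1/4}$, or from the usual random start. Then, uniformly over these choices,*

$$\Pr\{T>\exp(n^{1/4})\}\to1\qquad\text{as }n\to\infty .$$

The proof is in Appendix C.

Some condition on the start is needed, both here and in the lower bound of Theorem 1. Add to $S$ a row and a column containing only 0's, except for a 2 where they meet. After reordering, the totals are 3-nested. Yet the first move that touches this 2 ends the process, after $O(n^2)$ trials on average.

### *The lifetime of the last 2*

For the staircase itself we can identify the limiting distribution (Appendix D).

**Theorem 4.** *Take the totals of the $n\times n$ staircase, and let $n\to\infty$.*

*(a) Uniformly over starting tables of level 1, $\mathrm E\,T\sim6F_{2n+1}$, and $T/(6F_{2n+1})$ converges in distribution to an exponential variable of mean 1.*

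*(b) From every nonbinary start, level 1 is visited with probability at least $2/3$. Hence $\mathrm E\,T\ge(4-o(1))F_{2n+1}$.*

## A TIE-BREAKING RULE

Call $d_{ij}=\max(x_{ij}-1,0)$ the *surplus* of a cell. Neutral moves can carry surplus to the commonest species, where it is hardest to remove. To discourage this, put

$$\Psi(X)=\sum_{i,j}r_i\,d_{ij}$$

and **reject any neutral move that increases $\Psi$**. All ordinary swaps, and all moves that lower the level, are still accepted. The test uses only the four selected entries and two row totals.

**Theorem 5.** *With this rule, for all feasible totals and every starting table $X$,*

$$\mathrm E\,T\le7nB^2K(X).$$

Since $K(X)\le mn^2/2$, this bound is polynomial. The proof (Appendix E) shows that progress is never more than two moves away. The idea of pushing multiple edges toward vertices of small degree appears in the reachability proof of Sjöstrand (2019: Section 5).

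## NUMERICAL RESULTS

Table 2 shows that the slowdown occurs at matrix sizes met in field studies. The values come from the exact formulas (A.1) and (B.1) and involve no simulation. At $10^9$ trials per second, the last line corresponds to more than six years.

TABLE 2. Expected number of trials of the original algorithm for staircase totals. The start is uniform among the tables of level 1 that are a single move from completion.

| $n$ | Tables of level 1 | Of these, one move from $S$ | $\mathrm E\,T$ |
|---|---|---|---|
| 3 | 6 | 5 | 10.8 |
| 10 | 10 890 | 495 | 44 550 |
| 20 | $1.66\times10^{8}$ | 7 315 | $8.17\times10^{8}$ |
| 30 | $2.50\times10^{12}$ | 35 960 | $1.32\times10^{13}$ |
| 40 | $3.79\times10^{16}$ | 111 930 | $2.06\times10^{17}$ |

## CONCLUDING REMARKS

Sum-of-squares reduction has polynomial expected time from all starts precisely on P-stable families of totals. Near the staircase it is superpolynomially slow even from the usual random start, although trial swaps mix in polynomial time there. The tie-breaking rule removes this difficulty at a constant extra cost per trial.

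The polynomial factors in our bounds have not been optimized. The results also concern time only. Neither version of the reduction is claimed to have uniform output, so trial swaps should still follow when equidistribution is required.

## LITERATURE CITED

Erdős, P. L., C. Greenhill, T. R. Mezei, I. Miklós, D. Soltész, and L. Soukup. 2022. The mixing time of switch Markov chains: a unified approach. European Journal of Combinatorics 99:103421.

Erdős, P. L., E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. 2021. Half-graphs, other non-stable degree sequences, and the switch Markov chain. Electronic Journal of Combinatorics 28(3). arXiv:1909.02308.

Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Janson, S. 2020. Random graphs with given vertex degrees and switchings. Random Structures and Algorithms 57:3–31.

Jerrum, M., B. D. McKay, and A. Sinclair. 1992. When is a graphical sequence stable? Pages 101–115 *in* Random graphs. Volume 2. Wiley, New York.

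Jerrum, M., and A. Sinclair. 1989. Approximating the permanent. SIAM Journal on Computing 18:1149–1178.

Jerrum, M., and A. Sinclair. 1990. Fast uniform generation of regular graphs. Theoretical Computer Science 73:91–100.

Kannan, R., P. Tetali, and S. Vempala. 1999. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. Random Structures and Algorithms 14:293–308.

Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

Oksanen, J., et al. vegan: community ecology package. R package, function `commsim`.

Patefield, W. M. 1981. Algorithm AS 159: an efficient method of generating random R × C tables with given row and column totals. Applied Statistics 30:91–97.

Patterson, B. D., and W. Atmar. 1986. Nested subsets and the structure of insular mammalian faunas and archipelagos. Biological Journal of the Linnean Society 28:65–82.

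Sasaki, G. H., and B. Hajek. 1988. The time complexity of maximum matching by simulated annealing. Journal of the ACM 35:387–403.

Sjöstrand, J. 2019. Making multigraphs simple by a sequence of double edge swaps. arXiv:1904.06999.

## APPENDIX A

### *Proof of Theorem 1*

Fix a positive level. Let $Q$ be the transition matrix of one trial, restricted to that level, and put $A=I-Q$. The matrix $A$ is symmetric because neutral moves are reversible. If $\kappa(X)$ is the number of moves from $X$ that lower the level, then $A\mathbf 1=\kappa/B$ and

$$B\langle f,Af\rangle=\sum_{\text{neutral }\{X,X'\}}\bigl(f(X)-f(X')\bigr)^2+\sum_X\kappa(X)f(X)^2 .$$

Inner products and norms refer to counting measure.

**The lower bound.** Let level 1 contain $N_1$ tables, and let $h(X)=\mathrm E_X T$ on this level. This is finite by the upper bound proved below. We have $Ah=\mathbf 1$, so symmetry gives

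$$\sum_X\kappa(X)h(X)=BN_1. \tag{A.1}$$

A move from level 1 to level 0 is determined by its result and its submatrix, in which the result has exactly three 1's. Thus $\sum_X\kappa(X)\le BN(r,c)$, and so $T^*\ge N_1/N(r,c)$.

Now add 1 to cell $(i,j)$ of a binary matrix with totals $(r-e_i,c-e_j)$. The result is a table of level 0 or 1, so $N(r-e_i,c-e_j)\le N(r,c)+N_1$. Therefore $T^*\ge\rho-1$.

**Three lemmas.** Let $N_G(r,c)$ count the binary matrices with totals $(r,c)$ whose 1's all lie in a set $G$ of cells. The first lemma uses the exchange of an alternating path, familiar from matchings (Jerrum and Sinclair 1989), together with pairings as in Kannan et al. (1999).

**Lemma 1.** *Let $r'\le r$ and $c'\le c$ be any integer vectors, and suppose that $r'_i<r_i$. Then*

$$N_G(r',c')\,N_G(r,c)\le\sum_j(c_j-c'_j)\,N_G(r'+e_i,c'+e_j)\,N_G(r-e_i,c-e_j).$$

*Proof.* Consider the pairs $(Y,Z)$ counted on the left that have a fixed sum $Y+Z$. Color a cell blue if only $Z$ has a 1 there, and red if only $Y$ does. Let $\delta_v$ be the difference between the two totals of line $v$. This line has $b_v$ blue cells and $b_v-\delta_v$ red cells, where $b_v$ is determined by $Y+Z$.

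In every line, link each red cell to a different blue cell. There are $P=\prod_v b_v!/\delta_v!$ ways to do so. Then select one of the $\delta_i$ blue cells left unlinked in row $i$.

Starting there, follow column links and row links alternately. No cell repeats, since each cell has at most one link of each kind and the first has no row link. Red cells have both links. The path therefore ends at a blue cell unlinked in its column $j$, and $\delta_j\ge1$. Exchange the colors along the path. The new pair has the same sum, and its totals are $(r'+e_i,c'+e_j)$ and $(r-e_i,c-e_j)$.

The links still join opposite colors. Exactly one red cell is now unlinked in row $i$, exactly one in column $j$, and none in any other line. The new pair and its links determine the path, so the operation is injective.

For a given new pair, the number of possible linkings in row $i$ or column $j$ is

$$(b_v-\delta_v+1)\frac{(b_v-1)!}{(\delta_v-1)!}\le\delta_v\frac{b_v!}{\delta_v!}.$$

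In the other lines the number is unchanged. Each old pair is thus counted $\delta_iP$ times, and each new pair at most $\delta_i\delta_jP$ times. Divide by $\delta_iP$ and sum over the values of $Y+Z$. ∎

Take any totals $(r',c')$, let $G$ consist of all cells except $(i,j)$, and put $a_t=N_G(r'-te_i,c'-te_j)$. Lemma 1 gives

$$a_{t+1}\,a_{t-1}\le2a_t^2. \tag{A.2}$$

Here $a_0$ and $a_1$ count the binary matrices with totals $(r',c')$ that have a 0 and a 1, respectively, in cell $(i,j)$.

**Lemma 2.** *Suppose $r'_i\ge r'_k$. Among binary matrices with totals $(r',c')$, a 0 occurs in cell $(i,j)$ no more often than in cell $(k,j)$.*

*Proof.* Fix all other rows. This fixes the set of columns in which rows $i$ and $k$ differ. Row $i$ has its 1's in a uniformly chosen subset of that set, of a fixed size that is at least half. ∎

By Lemma 2 and its transpose, the proportion of 0's is smallest where the largest row total meets the largest column total. If this proportion is $q>0$, then (A.2), applied to $(r,c)$, gives

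$$N(r-e_i,c-e_j)=a_1+a_2\le 2\,\frac{a_1}{a_0}\,(a_0+a_1)\le\frac2q\,N(r,c).$$

This proves the bound $\rho\le2/q$ stated in the text.

Now let $D\ne0$ be the surplus matrix of some table. Obtain $(r',c')$ by subtracting the totals of $D$ from $(r,c)$. Call a binary matrix $Y$ with totals $(r',c')$ *covering* if it has a 1 wherever $D$ is positive. The tables with surplus $D$ are exactly the sums $Y+D$ with $Y$ covering.

**Lemma 3.** *Among binary matrices with totals $(r',c')$, the proportion $\varepsilon$ that are not covering is at least $1/(3mn\rho)$.*

*Proof.* We may assume $\varepsilon<1/2$. Write $N'=N(r',c')\ge1$. Among the rows containing surplus, choose $i$ with $r'_i$ largest.

Let column $j$ contain surplus, say in cell $(k,j)$. Define $a_t$ for cell $(i,j)$ as above. Lemma 2 gives $a_0\le\varepsilon N'$, and hence $a_0<a_1$. By (A.2), $a_{-1}\le2a_0$, so

$$N(r'+e_i,c'+e_j)=a_0+a_{-1}\le3\varepsilon N'.$$

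Only columns containing surplus contribute to the sum in Lemma 1, and $\sum_j(c_j-c'_j)\le mn$. Therefore

$$N'\,N(r,c)\le mn\cdot3\varepsilon N'\cdot\rho\,N(r,c). \qquad∎$$

**The upper bound.** We use one external result. Fu et al. (2026: Theorem 2.2) prove that, for any feasible totals, the chain making each available ordinary swap with probability $1/(2B)$ has spectral gap at least $1/B$. In particular, every function $g$ on the binary matrices with those totals, with mean $\bar g$, satisfies

$$\sum_{\text{swaps }\{Y,Y'\}}\bigl(g(Y)-g(Y')\bigr)^2\ge\sum_Y\bigl(g(Y)-\bar g\bigr)^2 .$$

Let $f$ be a function on a positive level. For each surplus matrix $D$ occurring on that level, put $g_D(Y)=f(Y+D)$ if $Y$ is covering, and $g_D(Y)=0$ otherwise.

A swap between two covering matrices gives a neutral move of $Y+D$. A swap from a covering $Y$ to a noncovering matrix gives a move of $Y+D$ that fills two 0's and lowers an entry exceeding 1. Such a move lowers the level. No move is obtained twice, so

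$$B\langle f,Af\rangle\ge\sum_D\sum_Y\bigl(g_D(Y)-\bar g_D\bigr)^2. \tag{A.3}$$

If $g$ vanishes on a proportion $\varepsilon$ of its domain, the Cauchy–Schwarz inequality gives $\sum(g-\bar g)^2\ge\varepsilon\sum g^2$. By Lemma 3, every eigenvalue of $A$ is therefore at least

$$\lambda=\frac1{3mn\rho B}.$$

Run the trials at the times of a Poisson process of rate 1, which does not change expected durations. The entries of a table sum to at most $mn$, so there are at most $4^{mn}$ tables. The probability of remaining on the level until time $t$ is thus

$$(e^{-tA}\mathbf 1)(X)\le\min\{1,\,2^{mn}e^{-\lambda t}\}.$$

Integrating, the expected stay is at most $(1+mn\ln2)/\lambda\le mn/\lambda$. At most $(mn)^2$ positive levels are visited, and $B\le(mn)^2/4$. Hence $T^*\le(mn)^6\rho$. ∎

## APPENDIX B

### *Proof of Theorem 2*

We show by induction on $|G|$ that

$$N_G(r-e_i,c-e_j)\le F_{m+n-1}\,N_G(r,c)\qquad\text{whenever }N_G(r,c)\ge1 .$$

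If $N_G(r,c)\ge2$, choose a cell in which two of these matrices differ. Split both counts according to the entry in that cell. Both parts of $N_G(r,c)$ are positive, so the induction hypothesis applies to each. Adding the two inequalities gives the claim.

If $N_G(r,c)=1$, let $Z$ be the unique matrix. Regard each cell of $G$ as an arc, directed from its row to its column if $Z$ has a 1 there, and the other way otherwise. This digraph is acyclic, since complementing the entries along a cycle would give a second matrix.

A matrix with totals $(r-e_i,c-e_j)$ differs from $Z$ on a set of arcs forming a unit flow from row $i$ to column $j$. In an acyclic digraph this is a single path. Conversely, each such path gives such a matrix.

Scan the lines in topological order, beginning at row $i$. Let $x$ and $y$ count the paths from row $i$ that end at scanned rows and scanned columns, respectively. Initially $(x,y)=(1,0)$. A new row adds at most $y$ to $x$, and a new column adds at most $x$ to $y$. After $k$ further lines, induction gives

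$$\max(x,y)\le F_{k+1},\qquad\min(x,y)\le F_k .$$

Just before column $j$ is scanned we have $k\le m+n-2$. Thus at most $F_{m+n-1}$ paths end there, which completes the induction.

For the staircase, every arc points from the smaller position to the larger. The paths from row 1 to column $n$ correspond to the compositions of $2n-1$ into odd parts, and there are $F_{2n-1}$ of these. The last assertion of the theorem follows from Theorem 1. ∎

The same correspondence counts level 1 for the staircase. A table with its 2 in cell $(i,j)$ corresponds to a path from row $i$ to column $j$ other than the single arc. A path through $2k$ lines is a sequence $i_1\le j_1<i_2\le\dots<i_k\le j_k$, and there are $\binom{n+k}{2k}$ such sequences. Hence

$$N_1=\sum_{k\ge2}\binom{n+k}{2k}=F_{2n+1}-1-\binom{n+1}2,\qquad\sum_X\kappa(X)=\binom{n+2}4. \tag{B.1}$$

The second formula holds because $\kappa=1$ for the paths with $k=2$, and $\kappa=0$ for the others.

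## APPENDIX C

### *Proof of Theorem 3*

Throughout, $n$ is large and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Lines are identified with their positions.

**Tables as flows.** We extend to integer tables the flow representation of Erdős et al. (2021). If $X-S$ equals $-1$ in a cell, draw an arc from its row to its column. If $X-S$ equals $k>0$, draw $k$ arcs from its column to its row. A cell without arcs is *free*.

An arc $u\to v$ has length $|v-u|$. It is *forward* if $u<v$ and *backward* otherwise. A cell has surplus exactly when it carries a backward arc or at least two forward arcs. All arcs in such a cell run from column to row.

Across cut $t$, the forward arcs outnumber the backward arcs by $w_t$. Summing over cuts,

$$(\text{total forward length})-(\text{total backward length})=W:=\sum_tw_t\le2n^{11/10}. \tag{C.1}$$

Call a table *low* if its level is at most $n^{1/4}$. A low table stays low and has at most $n^{1/4}$ backward arcs. Hence only $O(n^{1/4})$ arcs cross any cut or meet any line, and the total length of all arcs is $O(n^{5/4})$.

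**Clean moves.** Call an allowed move *clean* if at least three of its cells are free. Every move sends a unit of flow around a directed 4-cycle, and some step of that cycle goes backward. If no existing arc were canceled, the move would create a negative entry or raise the level. So a clean move replaces one arc $u\to v$ by a path $u\to y\to z\to v$ on three free cells.

When the three cells are free, the following replacements are allowed.

1. *Splitting.* The old arc is forward, and $u<y<z<v$. No surplus is created.
2. *Extension.* The old arc lies in a cell with surplus. The row $y$ and the column $z$ satisfy $y<z$, and they lie both before or both after the old arc. Exactly one new arc is backward. It raises the level by 1, while removing the old arc lowers the level by at least 1.

**Lemma 4.** *In a low table, only $O(n^{5/4})$ moves that are not clean involve a given nonfree cell. In total, only $O(n^{3/2})$ moves are not clean.*

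*Proof.* A second nonfree cell may share a line with the given cell. Then it has $O(n^{1/4})$ choices, and the fourth line has at most $n$. Otherwise it is the opposite corner, which has $O(n^{5/4})$ choices and determines the submatrix. This proves the first assertion. As at most $n^{1/4}$ cells have surplus, it also proves the second for moves involving such a cell.

Any other move is an ordinary swap, which only removes and creates forward arcs. Since each $w_t$ is preserved, the removed arcs cross every cut between the four lines. If the longest removed arc has length $\ell$, the four lines therefore lie in an interval of length at most $4\ell$.

A swap that is not clean removes a second arc. Repeating the previous count within distance $4\ell$ of the longest arc gives $O(\ell n^{1/4})$ possibilities. Summing over arcs gives $O(n^{3/2})$. ∎

**Lemma 5.** *From any low table with a backward arc, $\Pr\{T\le\exp(n^{1/4})\}=O(n^{-1/20})$.*

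*Proof.* Put $L=n^{7/10}$ and

$$V(X)=\sum_{\text{forward arcs}}\min(\text{length},L).$$

A move changes $V$ by at most $4L$. A clean move never decreases $V$: if it removes a forward arc, the new forward arcs are together at least as long. If it removes a backward arc, it creates another backward arc. By (C.1), a table without backward arcs has $V\le W$.

We claim that a low table with a backward arc and with $V\le W+n/2$ satisfies

$$\sum_{\text{clean moves}}\Delta V=\Omega(nL^2). \tag{C.2}$$

Suppose first that some backward arc has length at most $n$. On one side of it there are at least $(n-1)/2$ lines. It therefore has $\Omega(n^2)$ extensions with $z-y\ge L$, after excluding the $O(n^{5/4})$ choices that meet another nonfree cell. Each extension increases $V$ by at least $L$, which gives (C.2).

Otherwise the total backward length exceeds $n$, and (C.1) gives

$$\sum_{\text{forward arcs}}\max(\text{length}-L,\,0)\ge n/2 .$$

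A forward arc of length $\ell>L$ has $\Omega(\ell^2)$ splittings into pieces of length at most $\ell/2$, since only $O(\ell n^{1/4})$ choices meet another nonfree cell. Each splitting increases $V$ by at least $\min(\ell-L,L)$. As $\ell^2\min(\ell-L,L)\ge L^2(\ell-L)$, summation again gives (C.2).

*The process reaches $V>W+n/2$.* Stop when this happens or when no backward arc remains. By Lemma 4, the moves that are not clean contribute only $O(n^{3/2}L)=o(nL^2)$ to the sum of changes in $V$. Until stopping, each trial therefore increases $V$ by $\Omega(nL^2/B)$ in expectation. Since $W+n/2+4L=O(n^{11/10})$, optional stopping bounds the expected number of trials by $O(Bn^{1/10}/L^2)$.

Losing all backward arcs requires a move that is not clean and that involves any given one of them. This has probability $O(n^{5/4}/B)$ per trial. The probability of stopping in this way is thus

$$O(n^{1/10+5/4-7/5})=O(n^{-1/20}).$$

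*The process then keeps $V>W$ for a long time.* Restart the clock. Let $\sigma$ be the first time that $V\le W$, and put $\psi=\exp(-(V-W)/L)$. Before $\sigma$ there is always a backward arc.

Suppose $W<V\le W+n/2$. We use (C.2), Lemma 4, and the inequality $1-e^{-x}\ge x/5$ on $[0,4]$. They show that the expected change of $\psi$ in one trial is at most

$$\frac{\psi}{B}\left[O(n^{3/2})-\Omega(nL)\right]\le0 .$$

If instead $V>W+n/2$, then $\psi\le e^{4-n/(2L)}$ after the next trial. Hence

$$\Pr\{\sigma\le t\}\le\mathrm E\,\psi(X_{\min(t,\sigma)})\le(t+1)\exp\!\left(4-n^{3/10}/2\right).$$

For $t\le\exp(n^{1/4})$ this is $o(n^{-1/20})$. The algorithm cannot stop before $\sigma$. ∎

**Completion of the proof.** Start above level $n^{1/4}$, and let $X$ be the first low table. Its entries are $O(n^{1/8})$, so the move into $X$ lowered the level by $O(n^{1/8})$. Thus $K(X)\ge n^{1/4}/2$. If $X$ has a backward arc, Lemma 5 applies.

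Otherwise at most $n^{1/10}$ arcs cross each cut. There are then at most $2n^{0.13}$ arcs longer than $n^{0.97}$, and no cell carries more than $n^{1/10}$ arcs. The cells of these long arcs contribute at most $n^{0.23}$ to the level. So some cell with surplus has arcs of length at most $n^{0.97}$.

Wait for the first move involving this cell. The algorithm cannot stop earlier. At every trial until then, the cell has $\Omega(n^2)$ extensions, each of which creates a backward arc. Its moves that create no backward arc number at most $n^{1.94}+O(n^{5/4})$, counting splittings and moves that are not clean. With probability $1-o(1)$ we therefore reach a low table with a backward arc, and Lemma 5 applies.

It remains to treat the usual random start. Let $H$ be the sum of the entries with $i>\lfloor n/2\rfloor\ge j$. These entries count forward arcs across one cut, so a low table has $H\le2n^{1/4}$. Each total differs from that of $S$ by at most $n^{1/10}$, the difference being $\pm(w_t-w_{t-1})$. At the usual random start, $H$ is therefore hypergeometric with mean $(1+o(1))n^2/32$, and its variance is at most its mean. By Chebyshev's inequality, the start is low with probability $o(1)$. ∎

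## APPENDIX D

### *Proof of Theorem 4*

**(a)** Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $A$ on level 1. We first show that $\theta_2=\Omega(B^{-3})$.

Let $\mathcal C$ be the set of tables of level 1 whose 2 is in cell $(1,n)$. Suppose the 2 is in cell $(i,j)$ with $i>1$. Since $r_1>r_i$, some column $l$ has $x_{1l}=1$ and $x_{il}=0$. Lowering $x_{ij}$ and $x_{1l}$ either ends the process or carries the 2 to row 1. The same argument applies to column $n$. Thus each table of level 1 has a route of at most two moves to $\mathcal C\cup\{S\}$.

Fix one route for each table. Each move and each endpoint is used by $O(B^2)$ routes. Setting $f(S)=0$ and applying the Cauchy–Schwarz inequality along the routes gives

$$\|f\|^2\le O(B^2)\Bigl[B\langle f,Af\rangle+\sum_{X\in\mathcal C}f(X)^2\Bigr].$$

If $\sum_{X\in\mathcal C}f(X)=0$, then (A.3) bounds the last sum by $B\langle f,Af\rangle$. Hence $\langle f,Af\rangle=\Omega(B^{-3})\|f\|^2$ on a hyperplane. The minimax principle gives $\theta_2=\Omega(B^{-3})=\Omega(n^{-12})$.

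Let $\tau$ be the stopping time under the Poisson clock. Let $u$ be the projection of $\mathbf 1$ onto the first eigenvector. Then

$$\left|\Pr\nolimits_X\{\tau>t\}-u(X)e^{-\theta_1t}\right|\le\sqrt{N_1}\,e^{-\theta_2t}. \tag{D.1}$$

Take $t=n^{15}$. The right side of (D.1) tends to 0. The Rayleigh quotient of $\mathbf 1$ gives $\theta_1\le1/N_1$, so $\theta_1t\to0$ as well.

Every table of level 1 has a backward arc, because its arcs form a nonzero circulation. Lemma 5 thus gives $\Pr_X\{\tau>n^{15}\}\to1$ uniformly in $X$. It follows that $u=1+o(1)$ uniformly.

Summing the equation $Au=\theta_1u$ gives $\sum\kappa u=B\theta_1\sum u$. By (B.1),

$$\frac1{\theta_1}\sim\frac{BN_1}{\binom{n+2}4}\sim6F_{2n+1}.$$

The limit law and the mean of $\tau$ now follow from (D.1), used for $t\ge n^{15}$. They transfer to $T$ because $\mathrm E\,T=\mathrm E\,\tau$ and $T/\tau\to1$ in probability.

**(b)** Level 1 can be skipped only by a move that turns two 2's and two 0's into four 1's of $S$. Let these lie in rows $i<i'$ and columns $j<j'$, so that $i'\le j$. From such a table exactly one move leads to $S$. At least two moves lead to level 1:

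- One of the two rows has its 2 in column $j$ and its 0 in column $j'$. Row $j'$ has entries $0,1$ in these columns, which gives a move removing that 2 alone.
- One of the two columns has its 0 in row $i$ and its 2 in row $i'$. Column $i$ has entries $1,0$ in these rows, which gives another such move.

Summing over trials, entering level 1 is at least twice as likely as skipping it. The bound on $\mathrm E\,T$ follows from (a). ∎

## APPENDIX E

### *Proof of Theorem 5*

A move raises $\Psi$ by at most $2n$. Under the tie-breaking rule, the nonnegative integer

$$\Phi=(2n+1)K+\Psi$$

therefore never increases. It decreases whenever the level falls or a neutral move lowers $\Psi$. Also $\Phi\le(3n+1)K$. We show that, from any nonbinary table, at most two accepted moves suffice to decrease $\Phi$.

Among the rows containing surplus, choose $i$ with $r_i$ smallest, and let $x_{ij}\ge2$. Put $R=\{k:r_k\ge r_i\}$. Rows outside $R$ are binary. We use the following observation.

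(∗) If $k\in R$ and $x_{il}>x_{kl}$, then some column $l'$ has $x_{kl'}>x_{il'}$, because $r_k\ge r_i$. Lowering $x_{il}$ and $x_{kl'}$ is an allowed quasi-swap. It is neutral only if both differences equal 1.

If $x_{kj}=0$ for some $k\in R$, then (∗) with $l=j$ lowers the level, and we are done.

Otherwise $\sum_{k\in R}x_{kj}>|R|$. Since a binary matrix with these totals exists,

$$\sum_l\sum_{k\in R}x_{kl}=\sum_{k\in R}r_k\le\sum_l\min(c_l,|R|).$$

Some column $l\ne j$ must therefore satisfy $\sum_{k\in R}x_{kl}<\min(c_l,|R|)$. This column has $x_{kl}=0$ for some $k\in R$, and $x_{hl}=1$ for some $h\notin R$.

*First move, needed only if $x_{il}>0$.* Apply (∗) to $k$ and $l$. If the level falls, we are done. Otherwise $x_{il}$ was 1, and the change in $\Psi$ is either 0 or $r_i-r_k\le0$. The move is accepted. Afterward $x_{il}=0$, we still have $x_{ij}\ge2$, and row $h$ is unchanged.

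*Second move.* Lower $x_{ij}$ and $x_{hl}$, and raise $x_{il}$ and $x_{hj}$. This is allowed because $x_{hj}\le1$. Either the level falls, or $x_{ij}$ was 2 and $x_{hj}$ was 1. In the latter case $\Psi$ changes by $r_h-r_i<0$.

Each pair of trials thus decreases $\Phi$ with probability at least $B^{-2}$, and

$$\mathrm E\,T\le2B^2(3n+1)K(X)\le7nB^2K(X). \qquad∎$$
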